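# A Min-Cut Formula for the Regret of Bandit Pricing and Marketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm repeatedly sets several prices and marketing expenditures, and observes noisy sales in $n$ markets. The expected demand in each market is an unknown function of a known subset of these variables. It is monotone in the prices, and either monotone or jointly concave in the expenditures. We determine the exponent of the minimax regret for every such pattern of dependence. Give weight $1$ to each monotone variable and weight $1/2$ to each concave variable. Let $D$ be the largest, over markets, of the minimum weight of a cut that separates the market from all monotone variables. The minimax regret is $\widetilde\Theta\big(T^{(D+1)/(D+2)}\big)$, for both stationary and adversarial demands.

The rates $T^{2/3}$ and $T^{3/4}$ of Huh, Vitercik and Kandasamy are the cases $D=1$ and $D=2$. The formula also shows that diminishing returns do not in general make marketing free to learn. Two separately priced products that share one concave advertising expenditure have regret $\widetilde\Theta(T^{5/7})$.

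## 1 Introduction

Learning a single price from sales costs regret of order $T^{2/3}$ (Kleinberg and Leighton, 2003). Huh, Vitercik and Kandasamy (2024) asked what changes when the firm must also learn how much to spend on marketing. In their model, $n$ markets have a common price and one expenditure each. The regret is of order $T^{3/4}$ if demand is merely monotone in the expenditure, and of order $T^{2/3}$ if it is concave. Under diminishing returns, then, marketing adds nothing to the exponent.

That model has one price, and each expenditure reaches one market. In practice, a brand campaign lifts several separately priced products, and regional advertising spills into neighboring regions. Some channels have diminishing returns and others do not. The general question is how the pattern of these interactions determines the cost of learning.

We answer this question for every pattern. Define the *width* of a set $U$ of markets by
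$$w(U)=\#\{\text{monotone variables affecting }U\}+\tfrac12\,\#\{\text{concave variables affecting both }U\text{ and its complement}\},$$
where prices count as monotone variables. The regret is governed by the *cut dimension*
$$D=\max_{i\in[n]}\ \min_{U\ni i}\ w(U).$$

### 1.1 Our contributions

1. **An upper bound for every structure** (Theorem 3.2). We give an algorithm with regret $\widetilde O(T^{(D+1)/(D+2)})$ against adversarial demands, without smoothness or continuity assumptions. For fixed $D$, the bound is linear in the number of markets and expenditures, times a polynomial in the number of expenditures enclosed by one cut.

2. **A matching lower bound for every structure** (Theorem 3.8). It holds for stationary demands with independent Bernoulli noise, even if all demand functions but one are known.

3. **New rates** (Table 1 and Section 4). Sharing a price among markets leaves the exponent at $2/3$, but sharing an advertisement among prices does not. The exponent is also nonlocal. A price can make it harder to learn a market that it reaches only through a long chain of spillovers.

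| Structure | $D$ | Exponent of $T$ | Reference |
|---|---|---|---|
| One price, one concave expenditure per market | $1$ | $2/3$ | Huh et al. (2024) |
| One price, one monotone expenditure per market | $2$ | $3/4$ | Huh et al. (2024) |
| One price, concave expenditures with arbitrary spillovers | $1$ | $2/3$ | Theorem 2.1 |
| $n\ge2$ separately priced products, one shared concave expenditure | $3/2$ | $5/7$ | Theorem 2.1 |
| $n\ge 1+s/2$ such products, $s$ shared concave expenditures | $1+s/2$ | $(s+4)/(s+6)$ | Theorem 2.1 |
| Arbitrary | $D$ | $(D+1)/(D+2)$ | Theorem 2.1 |

*Table 1: Minimax regret exponents.*

**Key challenges and insights.** There are two natural approaches. Discretizing every variable and using the feedback from each market gives a dimension equal to the largest number of variables affecting one market. Running a convex bandit algorithm for each setting of the monotone variables gives a dimension equal to the total number of monotone variables. Both can be arbitrarily larger than $D$, and both give $T^{3/4}$ for two products with a shared advertisement.

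The difficulty is that a market cannot freely perturb a shared expenditure, because other markets have tuned their prices to it. Convexity nevertheless helps. Among any points in $s$ dimensions, only about $\epsilon^{-s/2}$ can each hide an improvement of size $\epsilon$ from all the others. This is the source of the weight $1/2$.

**Algorithm and upper bound proof overview.** Uncrossing the minimum cuts partitions the markets into groups of width at most $D$. The algorithm samples all boundary variables jointly, and then lets each group explore its private expenditures. Minimizing a group's loss over its private expenditures leaves a convex function of the shared ones. A packing bound for such functions controls the information ratio of the group, and a minimax argument turns that control into loss estimators for mirror descent.

**Lower bound proof overview.** We use the dual flow. Along each flow path, a remote price cancels the curvature of one expenditure of a chosen market, so that bumps of width $\sqrt\epsilon$ can be hidden in that direction. A price has $1/\epsilon$ useful levels, and so ought to serve two paths at once. A Hilbert curve achieves this while keeping every demand monotone and concave.

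### 1.2 Related work

**Dynamic pricing and marketing.** The closest work is Huh et al. (2024), whose model we extend. Agrawal, Feng and Tang (2023) study a different model in which advertising signals product quality. That re-optimizing a price can destroy diminishing returns in advertising is a known economic observation; see, for example, Li, Yu and Zhang (2026). For integer $D$, our exponent is that of Lipschitz bandits in dimension $D$ (Kleinberg, Slivkins and Upfal, 2008).

**Structured and convex bandits.** Sums of local rewards have been studied for finite action sets (Amin, Kearns and Syed, 2011; Audibert, Bubeck and Lugosi, 2014; Agarwal et al., 2024) and for rewards linear in known features (Cortes, Mansour and Mohri, 2026). Fully convex bandits in dimension $d$ have regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ (Bubeck and Eldan, 2016; Lattimore, 2020), now $\widetilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). We know of no earlier classification for overlapping convex and nonconvex variables.

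**Techniques.** We use one theorem of Lattimore (2020) as a black box. Information ratios are due to Russo and Van Roy (2016), and our conversion to mirror descent adapts Lattimore and György (2021). Regularizing a sum of marginal entropies is standard for semi-bandits (Audibert et al., 2014). Bounding an information ratio by the size of a mutually uninformative family appears in Bakhtiari, Lattimore and Szepesvári (2025) and Li (2026), and is related to the use of independence numbers for feedback graphs (Mannor and Shamir, 2011). The volume argument in Lemma 3.4 goes back to Dudley (1974) and Bronshtein and Ivanov (1975).

## 2 Problem setting

**Notation.** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $x_S$ for the restriction of $x$ to the coordinates in $S$. Unmarked norms are Euclidean. Constants $C_D$ and $C_s$ depend only on their subscript and may change from line to line.

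**Problem setting.** A *structure* consists of the following.

- There is a finite set of variables $V$, partitioned into prices $\mathcal P$, monotone expenditures $\mathcal M$, and concave expenditures $\mathcal C$.
- Each market $i\in[n]$ has a *scope* $S_i\subseteq V$ and a selling price $\mathrm{pr}(i)\in S_i\cap\mathcal P$.

Every price is the selling price of some market, and every expenditure belongs to some scope. We call $\mathcal P\cup\mathcal M$ the *monotone variables* and $\mathcal C$ the *concave variables*. Let $m=|\mathcal M\cup\mathcal C|$.

The firm knows the structure and the horizon $T$. In round $t$ it chooses $x_t\in[0,1]^V$, possibly at random, based on its past observations. It then observes demands $(d_{t,i})_{i\in[n]}\in[0,1]^n$ and earns
$$\mathrm{Profit}_t=\sum_{i\in[n]}x_{t,\mathrm{pr}(i)}\,d_{t,i}-\sum_{v\in\mathcal M\cup\mathcal C}x_{t,v}.$$

An *environment* fixes in advance the joint law of the demands for each round $t$ and action $x$. Demands may be correlated across markets. The environment is *stationary* if these laws do not depend on $t$. We denote the expected demands and profit by $\bar d_{t,i}(x)$ and $\overline{\mathrm{Profit}}_t(x)$.

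**Assumption 1.** *Each $\bar d_{t,i}(x)$ depends only on $x_{S_i}$. It is non-increasing in each price, non-decreasing in each variable of $\mathcal M$, and jointly concave in the variables of $\mathcal C$.*

**Regret.** The regret is
$$R_T=\sup_{x\in[0,1]^V}\sum_{t\le T}\overline{\mathrm{Profit}}_t(x)-\mathbb E\sum_{t\le T}\mathrm{Profit}_t .$$
The minimax regret $R_T^\star$ is the infimum over algorithms of the supremum of $R_T$ over environments that satisfy Assumption 1.

**Cut dimension.** For $U\subseteq[n]$, let $S_U=\bigcup_{i\in U}S_i$. A concave variable in $S_U$ is *shared* if it also lies in $S_{[n]\setminus U}$, and *private* otherwise. Let $k(U)$, $s(U)$ and $r(U)$ count the monotone, shared and private variables in $S_U$. Set
$$w(U)=k(U)+\tfrac12s(U),\qquad D=\max_{i\in[n]}\min_{U\ni i}w(U).$$
Every scope contains a price, so $D\in\{1,\tfrac32,2,\dots\}$.

**Theorem 2.1.** *For every structure there are constants $c,C>0$ such that, for all $T\ge3$,*
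$$c\,T^{\frac{D+1}{D+2}}\ \le\ R_T^\star\ \le\ C\,T^{\frac{D+1}{D+2}}\log^2T .$$
*The same bounds hold if only stationary environments are allowed.*

This follows from Lemma 3.1 and Theorems 3.2 and 3.8.

## 3 Pricing and marketing with shared expenditures

Section 3.1 describes the algorithm, Section 3.2 bounds its regret, and Section 3.3 proves the lower bound. Five supporting lemmas are proved in Appendix A.

### 3.1 Algorithm

**Lemma 3.1.** *The markets can be partitioned into groups of width at most $D$.*

Fix such a partition $\mathcal U$, and let $r=\max_{U\in\mathcal U}r(U)$. The *boundary variables* of a group are its monotone and shared variables. Each variable is either private to one group, or a boundary variable of every group that contains it. We write a point of $[0,1]^{S_U}$ as $y=(b,z)$, with boundary part $b$ and private part $z$.

**Loss functions.** Charge each expenditure to one group whose scope contains it. Let $W_U$ be $|U|$ plus the number of expenditures charged to $U$, so that $W:=\sum_UW_U=n+m$. The observed loss of $U$ is
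$$\ell_{t,U}=\frac1{W_U}\Big(\sum_{i\in U}\big(1-x_{t,\mathrm{pr}(i)}d_{t,i}\big)+\sum_{v\text{ charged to }U}x_{t,v}\Big)\in[0,1].$$
Then $\sum_UW_U\ell_{t,U}=n-\mathrm{Profit}_t$.

Call $f:[0,1]^{S_U}\to[0,1]$ *admissible* if it is jointly convex in the variables of $\mathcal C$. The expected loss $\bar\ell_{t,U}$, as a function of the action, is admissible.

**Discretization.** Given an integer $K\ge4$, put
$$\epsilon=1/K,\qquad J=\lceil\log_2K\rceil,\qquad L=\log\big(K(r+1)\big),\qquad \Gamma=C_D(r+1)^4K^DL^{2D}.$$
The constant in $\Gamma$ is at least $1$ and is fixed in Lemma 3.6.

Monotone variables take values in $\{0,\epsilon,\dots,1\}$. Concave variables take values in an $h$-net of $[\epsilon,1-\epsilon]$ with at most $2/h$ points, where $h=\epsilon^2/((2D+r)\sqrt\Gamma)$. Let $\mathcal X$ be the product grid and $\mathcal X_U$ its projection to $S_U$. We abbreviate $x_{S_U}$ to $x_U$, and write $q_U$ for the marginal on $\mathcal X_U$ of a distribution $q$ on $\mathcal X$.

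**Plans.** Fix a learning rate $\eta>0$, and let $q$ be a strictly positive distribution on $\mathcal X_U$. A *plan for $q$* has two parts:

- a strictly positive distribution $P$ on $\mathcal X_U$ with the same boundary marginal as $q$;
- real numbers $\hat\ell(y\mid x,\sigma)$ for $x,y\in\mathcal X_U$ and $\sigma\in\{0,1\}$.

The number $\hat\ell(y\mid x,\sigma)$ is the loss attributed to $y$ after playing $x$ and seeing the bit $\sigma$. For admissible $f$ and $y\in\mathcal X_U$, define
$$\Lambda(P,\hat\ell;f,y)=\mathbb E\Big[f(X)-f(y)+\hat\ell(y\mid X,\sigma)+\frac1\eta\Big(\sum_{y'}q(y')e^{-\eta\hat\ell(y'\mid X,\sigma)}-1\Big)\Big],\tag{1}$$
where $X\sim P$ and $\sigma\sim\mathrm{Ber}(f(X))$. The plan is *good* if $\Lambda\le4\epsilon+2\eta\Gamma$ for all such $f$ and $y$. Lemma 3.7 shows that good plans exist.

For nonnegative vectors, let $\mathrm{KL}(a\|b)=\sum_y\big(a_y\log(a_y/b_y)-a_y+b_y\big)$.

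> **Algorithm 1.** Let $q_1$ be uniform on $\mathcal X$. For $t=1,\dots,T$:
>
> 1. For each $U\in\mathcal U$, choose a good plan $(P_{t,U},\hat\ell_{t,U})$ for $q_{t,U}$.
> 2. Draw a point from $q_t$. Keep its boundary variables, and redraw the private variables of each $U$ from $P_{t,U}$ conditioned on the boundary of $U$. Play the resulting point $x_t$.
> 3. For each $U$, draw $\sigma_{t,U}\sim\mathrm{Ber}(\ell_{t,U})$ and set $\tilde q_{t,U}(y)=q_{t,U}(y)\exp\big(-\eta\,\hat\ell_{t,U}(y\mid x_{t,U},\sigma_{t,U})\big)$.
> 4. Let $q_{t+1}$ minimize $\sum_UW_U\,\mathrm{KL}(q_U\|\tilde q_{t,U})$ over distributions $q$ on $\mathcal X$.

The marginals stay strictly positive, because $a\log a$ has slope $-\infty$ at zero. Plans preserve boundary marginals, so step 2 gives $x_{t,U}\sim P_{t,U}$ for all groups at once, however their scopes overlap.

Steps 1 and 4 are finite-dimensional convex programs (for step 1, see Lemma 3.7). Our results concern regret, and we make no claim about running time.

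### 3.2 Regret upper bound

In this subsection, $D$ may be any upper bound on the widths of the groups.

**Theorem 3.2.** *Suppose that every group has width at most $D$ and at most $r$ private variables. Under Assumption 1, for $T\ge3$ and suitable $K$ and $\eta$, Algorithm 1 satisfies*
$$R_T\le C_D\,(n+m)\,(r+1)^{\frac5{D+2}}\;T^{\frac{D+1}{D+2}}\log^2T .$$

**Proof of Theorem 3.2.** In Steps 2–4 we fix a group $U$ and write $k=k(U)$, $s=s(U)$ and $Z=[\epsilon,1-\epsilon]^{r(U)}$. Since $k\ge1$, we have $s\le2D-2$. Let $A=3(s+2)\le6D$.

**Step 1. [Preparation]** A convex function from $[0,1]$ to $[0,1]$ is $\delta^{-1}$-Lipschitz on $[\delta,1-\delta]$. Hence rounding the concave variables of a group from $[\epsilon,1-\epsilon]$ to the grid changes any admissible function by at most
$$(2D+r)h/\epsilon=\epsilon/\sqrt\Gamma.\tag{2}$$

**Lemma 3.3.** *For each $x\in[0,1]^V$ there is $x^\star\in\mathcal X$ such that $\overline{\mathrm{Profit}}_t(x^\star)\ge\overline{\mathrm{Profit}}_t(x)-4W\epsilon$ for all $t$.*

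**Step 2. [A shared variable costs half a dimension]**

**Lemma 3.4.** *Let $\bar g,g_1,\dots,g_M:[0,1]^s\to[0,1]$ be convex, let $c_1,\dots,c_M\in[\epsilon,1-\epsilon]^s$, and let $0<\gamma\le1$. Suppose that, for every $j$,*
$$g_j(c_j)\le\bar g(c_j)-\gamma\qquad\text{and}\qquad|g_j(c_l)-\bar g(c_l)|<\gamma/A\quad\text{for all }l\ne j.$$
*Then $M\le C_sJ^s\gamma^{-s/2}$.*

*Proof.* If $s=0$, the hypotheses force $M\le1$. Assume $s\ge1$.

The intervals $[2^{-j-1},2^{-j}]$ for $j\in[J]$, together with their reflections about $1/2$, cover $[\epsilon,1-\epsilon]$. Their products form $(2J)^s$ boxes. It suffices to show that each box contains at most $C_s\gamma^{-s/2}$ of the points.

Fix a box with at least two points, discard the other points, and rescale the box to $[0,1]^s$. By Step 1, every function is now $1$-Lipschitz in each coordinate, and hence $\sqrt s$-Lipschitz. Put
$$a_j=(c_j,\bar g(c_j))\in[0,1]^{s+1},\qquad\tau=\frac{\gamma}{A(1+\sqrt s)}.$$

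We claim that each $a_l$ is at distance at least $\tau$ from the convex hull of the others. If not, Carathéodory's theorem gives a convex combination $\sum_{j\ne l}\lambda_ja_j$ within distance $\tau$ of $a_l$, with at most $s+2$ nonzero weights. Choose $i$ with $\lambda_i\ge1/(s+2)=3/A$. Then
$$\begin{aligned}g_i(c_l)&\le\sum_j\lambda_jg_i(c_j)+\sqrt s\,\tau\le\sum_j\lambda_j\bar g(c_j)-\frac{3\gamma}A+\frac\gamma A+\sqrt s\,\tau\\&\le\bar g(c_l)-\frac{2\gamma}A+(1+\sqrt s)\tau=\bar g(c_l)-\frac\gamma A.\end{aligned}$$
Since $i\ne l$, this contradicts the hypothesis and proves the claim.

By separation, there are unit vectors $u_l$ with $\langle u_l,a_l-a_j\rangle\ge\tau$ for all $j\neq l$. Therefore
$$\|(a_l+u_l)-(a_j+u_j)\|^2\ge4\langle u_l-u_j,\,a_l-a_j\rangle\ge8\tau .$$
Each point $a_l+u_l$ is at distance exactly $1$ from $Q=\mathrm{conv}\{a_j\}$. The balls of radius $\sqrt\tau$ around these points are thus disjoint, and they lie in the shell $\{x:|\mathrm{dist}(x,Q)-1|\le\sqrt\tau\}$.

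By Steiner's formula, the volume of the $t$-neighborhood of $Q$ is a polynomial in $t$. Its coefficients are nonnegative and at most those of the unit cube. The shell therefore has volume at most $C_s\sqrt\tau$, and the number of balls is at most $C_s\tau^{1/2-(s+1)/2}\le C_s\gamma^{-s/2}$. ∎

**Step 3. [The information ratio of a group]** Private variables can be explored freely. The next lemma says that a change in the *minimum value* of a convex function can be detected at a cost comparable to the change. It is derived from Lattimore (2020) in the appendix.

**Lemma 3.5.** *There is $\beta\le C_D(r+1)^4L$ with the following property. Let $\epsilon/(12D)\le\gamma\le1$. Let $\bar f,f:[0,1]^{r(U)}\to[0,1]$ be convex, where $\bar f$ is fixed and $f$ is random with finite support. If $|\min_Zf-\min_Z\bar f|\ge\gamma$ almost surely, then some distribution $\rho$ on $Z$ satisfies*
$$\int\bar f\,d\rho\le\min_Z\bar f+\gamma,\qquad\mathbb E\int(f-\bar f)^2\,d\rho\ge\gamma^2/\beta .$$

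Now let $(f,Y)$ be a finitely supported random pair, with $f$ admissible and $Y\in\mathcal X_U$. Let $\pi$ be the law of $Y$, and put
$$\bar f=\mathbb Ef,\qquad f_y=\mathbb E[f\mid Y=y],\qquad I(x)=\mathbb E\big(f_Y(x)-\bar f(x)\big)^2\in[0,1].$$

**Lemma 3.6.** *There is a distribution $P'$ on $\mathcal X_U$, with the same boundary marginal as $\pi$, such that*
$$\mathbb E_{P'}\bar f-\mathbb Ef(Y)\le4\epsilon+\sqrt{\Gamma\,\mathbb E_{P'}I}.$$

*Proof.* Define
$$\bar g(b)=\min_{z\in Z}\bar f(b,z),\qquad g_y(b)=\min_{z\in Z}f_y(b,z).$$
For fixed monotone variables, these are convex functions of the shared variables, with values in $[0,1]$.

Let $b_y$ be the boundary part of $y$, and let $\Delta(y)=\bar g(b_y)-g_y(b_y)$. For $j\in[J]$, put
$$\gamma_j=2^{-j},\qquad\mathcal Y_j=\{y\in\mathrm{supp}\,\pi:\gamma_j<\Delta(y)\le2\gamma_j\},\qquad\pi_j=\pi(\mathcal Y_j).$$
Every other $y$ in the support has $\Delta(y)\le\epsilon$. Since $\mathbb Ef(Y)=\mathbb Ef_Y(Y)\ge\mathbb Eg_Y(b_Y)$,
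$$\mathbb E\bar g(b_Y)-\mathbb Ef(Y)\le\epsilon+2\sum_j\pi_j\gamma_j.\tag{3}$$

For $y,y'\in\mathcal Y_j$, say that $y'$ *detects* $y$ if $|g_y(b_{y'})-\bar g(b_{y'})|\ge\gamma_j/A$. Every point detects itself. Form a graph on $\mathcal Y_j$ by joining two distinct points when either detects the other.

Split an independent set of this graph by the values of its monotone variables, and apply Lemma 3.4 to each part. As $\gamma_j\ge1/(2K)$, the independence number is at most
$$\alpha:=(K+1)^k\,C_sJ^s(2K)^{s/2}\le C_DK^DL^{2D-2}.$$
By the theorem of Motzkin and Straus (1965), two independent samples from any distribution on a graph with independence number at most $\alpha$ are equal or adjacent with probability at least $1/\alpha$. By symmetry,
$$\sum_{y,y'\in\mathcal Y_j}\pi(y)\pi(y')\,\mathbf 1[y'\text{ detects }y]\ge\frac{\pi_j^2}{2\alpha}.\tag{4}$$

For each $y'\in\mathcal Y_j$, apply Lemma 3.5 with $\gamma=\gamma_j/A$ to $\bar f(b_{y'},\cdot)$ and $f_Y(b_{y'},\cdot)$, where $Y$ is conditioned to lie in $\mathcal Y_j$ and be detected by $y'$. Call the resulting distribution $\rho_{y'}$. For any other $y'$, let $\rho_{y'}$ be the point mass at a minimizer of $\bar f(b_{y'},\cdot)$ on $Z$.

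Draw $Y'\sim\pi$ and then $z\sim\rho_{Y'}$, and set $X=(b_{Y'},z)$. Lemma 3.5, (3) and (4) give
$$\mathbb E\bar f(X)-\mathbb Ef(Y)\le\epsilon+3\sum_j\pi_j\gamma_j,\qquad\mathbb EI(X)\ge\sum_j\frac{\pi_j^2\gamma_j^2}{2A^2\alpha\beta}.$$
Choose the constant in $\Gamma$ so that $\Gamma\ge18JA^2\alpha\beta$. By Cauchy–Schwarz,
$$\mathbb E\bar f(X)-\mathbb Ef(Y)\le\epsilon+\sqrt{\Gamma\,\mathbb EI(X)}.$$

Finally, round $z$ to the grid, and let $P'$ be the law of the rounded point. By (2), this changes $\mathbb E\bar f(X)$ by at most $\epsilon$, and $\sqrt{\mathbb EI(X)}$ by at most $2\epsilon/\sqrt\Gamma$. ∎

**Step 4. [Good plans exist]** Lemma 3.6 matches the boundary marginal of $\pi$, whereas a plan must match that of $q$. A divergence term pays for this mismatch.

**Lemma 3.7.** *Every strictly positive distribution $q$ on $\mathcal X_U$ has a good plan.*

*Proof.* Parametrize plans by the numbers $P(x)$ and $P(x)\hat\ell(y\mid x,\sigma)$. Plans then form a convex set. On this set $\Lambda$ is continuous and convex, because $(p,e)\mapsto p\exp(-\eta e/p)$ is convex for $p>0$.

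The average of $\Lambda$ over a random pair $(f,Y)$ is linear in the vector
$$\Big(\mathbb P(Y=y),\ \mathbb E\big[f(x)\mathbf 1[Y=y]\big]\Big)_{x,y\in\mathcal X_U}.$$
Admissible functions form a compact set under pointwise convergence. So, as $(f,Y)$ ranges over finitely supported pairs, these vectors form a compact convex set in finite dimension. By the minimax theorem of Sion (1958), it suffices to show that each such pair satisfies
$$\inf_{\text{plans}}\mathbb E\Lambda\le4\epsilon+\tfrac98\eta\Gamma .$$

Fix the pair and fix $P$. Let $\pi(\cdot\mid x,\sigma)$ be the law of $Y$ given a bit $\sigma\sim\mathrm{Ber}(f(x))$. Minimizing over each coordinate of $\hat\ell$ gives
$$\inf_{\hat\ell(\cdot\mid x,\sigma)}\ \sum_y\Big(\pi(y\mid x,\sigma)\,\hat\ell(y\mid x,\sigma)+\frac{q(y)}\eta e^{-\eta\hat\ell(y\mid x,\sigma)}\Big)-\frac1\eta=-\frac1\eta\mathrm{KL}\big(\pi(\cdot\mid x,\sigma)\,\|\,q\big).$$
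Let $\delta=\mathrm{KL}(\pi\|q)$. The average of the last divergence over $\sigma$ is $\delta$ plus the mutual information of $Y$ and $\sigma$. By Pinsker's inequality, that information is at least $2I(x)$. Hence
$$\inf_{\text{plans}}\mathbb E\Lambda\le\mathbb E_P\bar f-\mathbb Ef(Y)-\frac{\delta+2\,\mathbb E_PI}\eta.\tag{5}$$
By continuity, (5) holds for every $P$ with the boundary marginal of $q$, whether or not it is strictly positive.

Take $P'$ from Lemma 3.6. Let $P$ have the boundary marginal of $q$, and the same conditional law of $z$ given $b$ as $P'$ wherever that law is defined. Then $\mathrm{KL}(P'\|P)\le\delta$. Pinsker's inequality and the bound $\|\sqrt{P'}-\sqrt P\|^2\le\mathrm{KL}(P'\|P)$ give
$$\mathbb E_P\bar f\le\mathbb E_{P'}\bar f+\sqrt\delta,\qquad\sqrt{\mathbb E_{P'}I}\le\sqrt{\mathbb E_PI}+\sqrt\delta .$$
Since $\Gamma\ge1$, the right side of (5) is at most
$$4\epsilon+\Big(\sqrt{\Gamma\,\mathbb E_PI}-\frac{2\,\mathbb E_PI}\eta\Big)+\Big(2\sqrt{\Gamma\delta}-\frac\delta\eta\Big)\le4\epsilon+\frac{\eta\Gamma}8+\eta\Gamma .\qquad∎$$

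**Step 5. [Wrap up]** Fix $x^\star\in\mathcal X$, and let $\Psi_t=-\sum_UW_U\log q_{t,U}(x^\star_U)\ge0$. The last step of Algorithm 1 is a Bregman projection onto the convex set of marginal vectors. This set contains the marginals of the point mass at $x^\star$, so the Pythagorean inequality gives
$$\Psi_{t+1}\le\Psi_t+\sum_UW_U\Big(\eta\,\hat\ell_{t,U}(x_U^\star\mid x_{t,U},\sigma_{t,U})+\sum_y\tilde q_{t,U}(y)-1\Big).$$

Given the past, $x_{t,U}\sim P_{t,U}$ and $\sigma_{t,U}\sim\mathrm{Ber}(\bar\ell_{t,U}(x_{t,U}))$. Comparing with (1) and using that the plans are good,
$$\mathbb E\sum_UW_U\big(\bar\ell_{t,U}(x_{t,U})-\bar\ell_{t,U}(x_U^\star)\big)\le W(4\epsilon+2\eta\Gamma)+\frac{\mathbb E[\Psi_t-\Psi_{t+1}]}\eta .$$
We have $\Psi_1\le WH$, where $H=\max_U\log|\mathcal X_U|\le C_D(r+1)L$. Sum over $t$, apply Lemma 3.3, and take $\eta=\sqrt{H/(\Gamma T)}$. This yields
$$R_T\le W\big(8\epsilon T+3\sqrt{\Gamma HT}\big)\le C_DW\Big(\frac TK+\sqrt{(r+1)^5K^DL^{2D+1}T}\Big).$$

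Let $K_0=\big(T/((r+1)^5\log^{2D+1}T)\big)^{1/(D+2)}$. If $K_0\ge4$, take $K=\lfloor K_0\rfloor$. Then $L\le2\log T$, and so $R_T\le C_DWT/K_0$. If $K_0<4$, the same bound follows from $R_T\le WT$. The theorem follows because $(2D+1)/(D+2)\le2$. ∎

### 3.3 Lower bound

From here on, $D$ is the cut dimension.

**Theorem 3.8.** *For every structure there is $c>0$ such that, for every $T\ge1$ and every algorithm, some stationary environment satisfying Assumption 1 has $R_T\ge c\,T^{(D+1)/(D+2)}$. The hard environments differ in only one market. Their demands are independent Bernoulli variables with means that are non-decreasing in all expenditures.*

**Proof strategy.** We construct a baseline in which one market is strongly concave in $2(D-k)$ expenditures, where $k$ is its number of monotone variables. The other markets make every value of these variables optimal nonetheless. We can then hide a bump of height of order $\epsilon$ in any of about $\epsilon^{-D}$ places.

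**Setting and notations.** Number the markets so that $\min_{U\ni1}w(U)=D$. Put $k=k(\{1\})$ and $N=2(D-k)$, a nonnegative integer. A *path* is a sequence $v,i_1,c_1,\dots,i_l,c_l$ with $l\ge1$ such that:

- $v$ is a monotone variable outside $S_1$, the $i_j$ are markets, and the $c_j$ are concave variables;
- $v,c_1\in S_{i_1}$, and $c_{j-1},c_j\in S_{i_j}$ for $2\le j\le l$;
- $c_l\in S_1$.

**Lemma 3.9.** *There are $N$ paths in which no concave variable occurs twice and no monotone variable starts more than two paths.*

**Baseline environment.** We first work with auxiliary coordinates $\xi\in[0,1]^V$. Let $u=(u_1,u_2):[0,1]\to[0,1]^2$ be the Hilbert curve. It is surjective, and it maps any two points at distance at most $4^{-j}$ into equal or adjacent squares of side $2^{-j}$. Hence $\|u(p)-u(p')\|^2\le20|p-p'|$.

For $e\in\{1,2\}$ and $c,p\in[0,1]$, define
$$\psi_e(c,p)=\min_{p'\in[0,1]}\big\{2u_e(p')\,c-u_e(p')^2+20|p-p'|\big\}.$$
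This function is concave and $2$-Lipschitz in $c$, and $20$-Lipschitz in $p$. The expression in braces equals $c^2-(c-u_e(p'))^2+20|p-p'|$. It is at most $c^2$ when $p'=p$. If $c=u_e(p)$, it is at least $c^2$ for every $p'$. Thus
$$\psi_e(c,p)\le c^2,\qquad\text{with equality if }c=u_e(p).\tag{6}$$

Label each path with some $e\in\{1,2\}$, using different labels for paths with the same start. A path $v,i_1,c_1,\dots,i_l,c_l$ with label $e$ assigns

- the term $\psi_e(\xi_{c_1},\xi_v)$ to market $i_1$;
- the term $-2|\xi_{c_{j-1}}-\xi_{c_j}|$ to market $i_j$, for $2\le j\le l$;
- the term $-\xi_{c_l}^2$ to market $1$.

Let $\phi_i(\xi)$ be the sum of the terms assigned to market $i$. It depends only on $\xi_{S_i}$ and is concave in $\xi_{\mathcal C}$.

Write $\xi'\in[0,1]^k$ for the monotone coordinates in $S_1$, and $\xi''\in[0,1]^N$ for the coordinates at the ends of the paths. We claim that
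$$\sum_i\phi_i\le0,\quad\text{and every value of }(\xi',\xi'')\text{ extends to a point }\xi\text{ with }\sum_i\phi_i(\xi)=0.\tag{7}$$
Indeed, by (6), the terms of one path sum to at most $\xi_{c_1}^2-\xi_{c_l}^2-2|\xi_{c_1}-\xi_{c_l}|\le0$. To obtain equality, give all concave variables on a path the value prescribed at its end. For each start $v$, use the surjectivity of $u$ to choose $\xi_v$ so that $u_e(\xi_v)$ is the value on its path with label $e$. No start lies in $S_1$, so $\xi'$ is unconstrained.

**Alternative environments.** Let $\epsilon=\frac14T^{-1/(D+2)}$. Let $\Theta$ be the set of pairs $\theta=(\theta',\theta'')\in[0,1]^k\times[0,1]^N$ with $\theta'\in(2\epsilon\mathbb Z)^k$ and $\theta''\in(2\sqrt\epsilon\,\mathbb Z)^N$. Since $k\ge1$ and $k+N\le2D$,
$$|\Theta|\ge3,\qquad|\Theta|\ge2^{-k-N}\epsilon^{-D}\ge T^{D/(D+2)}.\tag{8}$$
Define
$$B_\theta(\xi)=\frac\epsilon4\Big(1-\frac{\|\xi'-\theta'\|_\infty}\epsilon\Big)_+\Big(1-\frac{\|\xi''-\theta''\|^2}\epsilon\Big)_+^2 .$$
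The sets $\{B_\theta>0\}$ are disjoint, and $B_\theta$ is $1$-Lipschitz in each coordinate. As a function of $\xi''$, it is continuously differentiable, and away from one sphere its Hessian has eigenvalues at most $2$. Since $\phi_1$ contains the term $-\|\xi''\|^2$, the function $\phi_1+B_\theta$ is still concave in $\xi_{\mathcal C}$.

The next lemma realizes these functions as profits.

**Lemma 3.10.** *There are $\kappa\in(0,\frac1{100}]$ and a map $x\mapsto\xi(x)$, both depending only on the structure, and stationary environments $\mathcal E_0$ and $\mathcal E_\theta$ for $\theta\in\Theta$, with the following properties.*

1. *All satisfy Assumption 1. Their demands are independent Bernoulli variables with means in $[\frac15,\frac35]$, non-decreasing in all expenditures.*
2. *The means under $\mathcal E_\theta$ and $\mathcal E_0$ differ only in market $1$, and by at most $2\kappa B_\theta(\xi(x))$.*
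3. *Under $\mathcal E_\theta$, the expected profit of $x$ is at most $n/4+\kappa B_\theta(\xi(x))$, and the optimal expected profit is $n/4+\kappa\epsilon/4$.*

**Proof of Theorem 3.8.** Fix an algorithm, and let $T_\theta$ count the rounds with $B_\theta(\xi(x_t))>0$. By item 3, the regret under $\mathcal E_\theta$ is at least $\frac{\kappa\epsilon}4(T-\mathbb E_\theta T_\theta)$.

Recall that $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. By items 1 and 2 and the chain rule, the laws of the history satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\tfrac{25}{16}\kappa^2\epsilon^2\,\mathbb E_0T_\theta\le\epsilon^2\,\mathbb E_0T_\theta.$$
Pinsker's inequality gives $\mathbb E_\theta T_\theta\le\mathbb E_0T_\theta+T\epsilon\sqrt{\mathbb E_0T_\theta/2}$. Moreover $\sum_\theta T_\theta\le T$. Averaging over $\theta$ and using (8),
$$\frac1{|\Theta|}\sum_\theta\mathbb E_\theta T_\theta\le\frac T{|\Theta|}+T\epsilon\sqrt{\frac T{2|\Theta|}}\le\frac T3+\frac T4<\frac{2T}3 .$$
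The regret averaged over $\theta$ is therefore at least $\kappa\epsilon T/12=\frac\kappa{48}T^{(D+1)/(D+2)}$. ∎

The factor $n+m$ in Theorem 3.2 cannot be reduced in general. Take disjoint copies of one structure, with independent uniform parameters $\theta$. This leaves $D$ and $r$ unchanged. The averaged lower bound applies to each copy, since an algorithm for one copy can simulate the others, and the regrets add.

## 4 Variations and special cases

**1. Umbrella advertising.** Suppose that $n\ge2$ products have separate prices and share $s$ concave expenditures. Each may also have concave expenditures of its own. A nonempty proper subset $U$ has width $|U|+s/2$, and the full set has width $n$. Thus
$$D=\min\{n,\ 1+s/2\}.$$
For two products the exponent is $2/3$ when $s=0$, $5/7$ when $s=1$, and $3/4$ for every $s\ge2$.

**2. Arbitrary networks with small scopes.** Suppose that every scope has at most $k$ monotone and $s$ concave variables. Applying Theorem 3.2 to the partition into single markets gives
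$$R_T=O_{k,s}\Big((n+m)\,T^{\frac{2k+s+2}{2k+s+4}}\log^2T\Big).$$
The constant does not depend on how the scopes overlap, or on how many markets one variable affects.

**3. Substitutes.** Raising one product's price may raise the demand for another. To allow this, replace monotonicity in prices by the condition that each expected demand is $2$-Lipschitz in the price vector, in the maximum norm. Theorem 2.1 remains true with the same $D$. The upper bound uses monotonicity only in Lemma 3.3, where rounding prices now costs at most $3\epsilon$ per market. The environments of Lemma 3.10 already satisfy the new condition, as its proof shows.

## 5 Conclusion

The regret exponent of joint pricing and marketing is determined by a minimum cut. A monotone variable in the cut contributes one dimension, a concave variable in the cut contributes half a dimension, and concave variables enclosed by the cut contribute nothing.

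We have not determined the exact dependence on $n$ for each individual structure, the case in which only total profit is observed, or the structures for which the optimal rate can be attained in polynomial time.

## A Proofs omitted from Section 3

### A.1 Lemmas for the upper bound

**Proof of Lemma 3.1.** We first show that any two sets of markets satisfy
$$w(U\setminus U')+w(U'\setminus U)\le w(U)+w(U').\tag{9}$$
The count $k$ satisfies this inequality because it is monotone under inclusion. For the count $s$, consider one concave variable.

If it affects both $U\setminus U'$ and $U'\setminus U$, then it is shared for both $U$ and $U'$. Otherwise it is counted at most once on the left. Suppose it is shared for $U\setminus U'$. Then it also affects a market outside $U$ or a market in $U'$, so it is shared for $U$ or for $U'$ respectively. The other case is symmetric. This proves (9).

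By the definition of $D$, the sets of width at most $D$ cover $[n]$. Choose a cover by such sets with the smallest sum of cardinalities. If two members $U,U'$ intersect, then by (9) one of the differences, say $U\setminus U'$, has width at most $D$. Replacing $U$ by $U\setminus U'$ gives a smaller cover. Hence the members are disjoint. ∎

**Proof of Lemma 3.3.** Round prices down and monotone expenditures up to multiples of $\epsilon$. No expected demand decreases, so the expected profit falls by at most $W\epsilon$.

Next, replace $x_{\mathcal C}$ by $(1-2\epsilon)x_{\mathcal C}+2\epsilon\,(\frac12,\dots,\frac12)$, whose coordinates lie in $[\epsilon,1-\epsilon]$. By convexity, each $\bar\ell_{t,U}$ rises by at most $2\epsilon$. Finally, round these coordinates to the grid. By (2), each $\bar\ell_{t,U}$ rises by at most a further $\epsilon$. The total loss of profit is at most $4W\epsilon$. ∎

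**Proof of Lemma 3.5.** We use the following result.

> **Theorem** (Lattimore, 2020, Theorem 3). Let $\mathcal K\subset\mathbb R^d$ be a convex body containing a unit ball. For an integer $\nu\ge2$, put $\lambda=1/((\nu+1)\,\mathrm{diam}(\mathcal K)^2)$. Let $\mathcal F$ be the set of $\nu$-Lipschitz, $\lambda$-strongly convex functions from $\mathcal K$ to $[0,1]$. For any $\bar f\in\mathcal F$ and any finitely supported random $f\in\mathcal F$, some distribution $\rho_0$ on $\mathcal K$ satisfies
> $$\int\bar f\,d\rho_0-\mathbb E\min_{\mathcal K}f\le\frac1\nu+\sqrt{\beta_0\,\mathbb E\int(f-\bar f)^2d\rho_0},$$
> where $\beta_0=Cd^4\log(\nu d/\lambda)$ and $C$ is universal.

Let $d=r(U)$, and let $z_0$ minimize $\bar f$ on $Z$. Suppose that $d=0$, or that $\min_Zf\ge\min_Z\bar f+\gamma$ with probability at least $1/2$. Then the point mass at $z_0$ works with $\beta=2$.

Otherwise, the event $\min_Zf\le\min_Z\bar f-\gamma$ has probability at least $1/2$. Write $\mathbb E'$ for expectation conditioned on it. Rescale $Z$ to $\mathcal K=[-1,1]^d$, on which all our functions are $(\sqrt d/\epsilon)$-Lipschitz. Take $\nu=\lceil(r+1)/\epsilon+6/\gamma\rceil$, so that $\beta_0\le C_D(r+1)^4L$.

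Replace each function $\varphi$ by $\varphi/2+\lambda\|\cdot\|^2/2$. The new functions lie in $\mathcal F$, and the quadratic term lies in $[0,1/(8\nu)]$. Apply the theorem to them under $\mathbb E'$. In terms of the original functions, put
$$a=\int\bar f\,d\rho_0-\min_Z\bar f\ge0,\qquad v=\mathbb E'\int(f-\bar f)^2d\rho_0 .$$
The theorem gives $a+\gamma\le3/\nu+\sqrt{\beta_0v}$. As $3/\nu\le\gamma/2$, we obtain $v\ge(a+\gamma)^2/(4\beta_0)$.

Let $\rho$ be the mixture that puts weight $\gamma/(a+\gamma)$ on $\rho_0$ and the remaining weight on $z_0$. Then $\int\bar f\,d\rho\le\min_Z\bar f+\gamma$, and
$$\mathbb E\int(f-\bar f)^2d\rho\ge\frac12\cdot\frac\gamma{a+\gamma}\cdot v\ge\frac{\gamma^2}{8\beta_0}.\qquad∎$$

### A.2 Lemmas for the lower bound

**Proof of Lemma 3.9.** Build a directed network with a new source and with market $1$ as the sink.

- Join the source to each monotone variable outside $S_1$ by an arc of capacity $2$. Join that variable to every market whose scope contains it by an arc of infinite capacity.
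- Replace each concave variable $c$ by an arc $c^-\to c^+$ of capacity $1$. For each market $i$ with $c\in S_i$, add arcs $i\to c^-$ and $c^+\to i$ of infinite capacity.

Consider a cut of finite capacity, and let $U\ni1$ be the set of markets on its sink side. The cut contains the source arc of every monotone variable in $S_U\setminus S_1$. It also contains the arc $c^-\to c^+$ of every variable $c$ shared for $U$. Its capacity is therefore at least
$$2(k(U)-k)+s(U)=2(w(U)-k)\ge N.$$
By the max-flow min-cut theorem, there is an integral flow of value at least $N$. Decomposing it into simple paths and cycles gives the required paths. ∎

**Proof of Lemma 3.10.** Choose $G\ge1$, depending only on the structure, such that every $\phi_i$ and every $\phi_1+B_\theta$ is bounded by $G$ in absolute value and is $G$-Lipschitz in each coordinate. Put
$$a=\frac1{100\,n|V|},\qquad\kappa=\frac a{nG},\qquad\xi_v(x)=\begin{cases}(2x_v-1)_+&v\in\mathcal P,\\ \min\{x_v/a,1\}&v\in\mathcal M\cup\mathcal C.\end{cases}$$

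For $v\in S_i$, define weights $\omega_{iv}$ as follows.

- If $v$ is an expenditure, then $\omega_{iv}=1/|\{j:v\in S_j\}|$.
- If $v$ is a price other than $\mathrm{pr}(i)$, then $\omega_{iv}=-1$.
- The markets with $\mathrm{pr}(i)=v$ receive equal nonnegative weights, chosen so that $\sum_{i:v\in S_i}\omega_{iv}=0$.

All weights have absolute value at most $n$. In $\mathcal E_0$, the demands are independent Bernoulli variables with means
$$\bar d_i(x)=\frac{F_i(\xi(x))}{\max\{x_{\mathrm{pr}(i)},1/2\}},\qquad F_i(\xi)=\frac14+a\sum_{v\in S_i}\omega_{iv}\xi_v+\kappa\phi_i(\xi).$$
In $\mathcal E_\theta$, we replace $\phi_1$ by $\phi_1+B_\theta$. Item 2 is immediate.

*Item 1.* We have $|F_i-\frac14|\le\frac2{100}$, so $\bar d_i\in[\frac15,\frac35]$. Since $\kappa G=a/n$, the function $F_i$ is non-decreasing in each expenditure coordinate, and non-increasing in each price coordinate other than $\mathrm{pr}(i)$. It is concave and non-decreasing in $\xi_{\mathcal C}$, and each of these coordinates is a concave function of the corresponding expenditure. Hence $\bar d_i$ is jointly concave in $x_{\mathcal C}$.

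It remains to check the selling price $p=x_{\mathrm{pr}(i)}$. For $p\le1/2$, the demand does not depend on $p$. As a function of the price vector, $F_i(\xi(x))$ is Lipschitz in the maximum norm with constant $2|V|(an+a/n)\le\frac4{100}$. For $p>1/2$ this constant is less than $F_i/p$, so $F_i/p$ decreases in $p$. The same estimate shows that $\bar d_i$ is $2$-Lipschitz in the price vector, as used in Section 4.

*Item 3.* We have $x_{\mathrm{pr}(i)}\bar d_i\le F_i$, and $x_v\ge a\xi_v$ for each expenditure $v$. The weights of an expenditure sum to $1$ over the markets, and those of a price sum to $0$. Under $\mathcal E_\theta$, therefore,
$$\overline{\mathrm{Profit}}(x)\le\frac n4+\kappa\sum_i\phi_i(\xi(x))+\kappa B_\theta(\xi(x)).$$
Equality holds when all prices are at least $1/2$ and all expenditures are at most $a$. Such actions realize every $\xi\in[0,1]^V$. Item 3 now follows from (7), applied with $(\xi',\xi'')=\theta$. ∎
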